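# The Deep Taylor Decomposition Is Valid For Wide Networks, And Still Ignores Their Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise Relevance Propagation (LRP) is commonly justified as a Deep Taylor Decomposition (DTD). Sixt & Landgraf (2022) challenged this justification: the root points leave the network's linear region, and a key constancy assumption is unproven. We prove that both defects can be removed in wide networks. In a random bias-free ReLU network of width $n$ and any polynomial depth, every root of the $z^+$-rule can be moved exactly into the linear region by a relative change of $\tilde O(n^{-1/8})$. This exponent is optimal. At the new roots, the Taylor remainders vanish asymptotically and the first-order terms reproduce LRP. Admissible roots with these properties also exist in trained networks with biases, under regularity conditions that we verify for lazy training. Nevertheless, the resulting saliency map converges to a rescaled copy of the input. DTD's insensitivity to the parameters is therefore not caused by a misuse of the Taylor Theorem.

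## 1 Introduction

A saliency map assigns each input feature a share of a network's output. Such maps are hard to test empirically, so users often rely on the theory behind them. For LRP (Bach et al., 2015), this theory is the Deep Taylor Decomposition (Montavon et al., 2017). It expands the relevance of each neuron around a *root point* and passes the first-order terms to the layer below.

Sixt et al. (2020) showed that DTD's main rule, the $z^+$-rule, yields maps that barely depend on the deeper layers. Sixt & Landgraf (2022) then looked for the cause in the theory. They showed that the choice of roots is under-constrained and that a root must lie in the linear region of the input. In their experiment, only about 40% of the roots passed this test, and they expected deeper networks to do worse. They also questioned DTD's assumption that relevance is a constant multiple of the activation.

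This leaves two questions open: *Is LRP a Taylor decomposition at all? And would roots inside the linear region restore its dependence on the network?*

For wide networks, we answer yes to the first question. The roots that establish this leave the saliency map unchanged. In Section 4, we contribute:

- **(C1)** the distance from a perturbed input to the linear region, up to logarithmic factors. It stops growing with depth.
- **(C2)** our main theorem: LRP satisfies the DTD equation in every layer, with exactly admissible roots and vanishing error.
- **(C3)** a proof that the theorem's conditions hold for random networks of any polynomial depth and for lazily trained networks of bounded depth.
- **(C4)** a matching lower bound on how far the roots must move.
- **(C5)** a rank bound, valid for all weights, showing that nearby roots by themselves destroy class information.

## 2 Related Work

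The closest works are Montavon et al. (2017) and Sixt & Landgraf (2022). The former derive the rules from the constancy assumption and do not examine the linear regions of the upper layers. The latter show that the roots can be inadmissible, but do not quantify the effect. Gu et al. (2018) observed that, under the constancy assumption, higher-order terms do not change the rules. The rank-1 convergence of the $z^+$-rule is due to Sixt et al. (2020) and relies on positive matrices. Maeß et al. (2025) relate explanation quality to the singular values of redistribution matrices.

Hanin & Rolnick (2019) bound the distance from an input to the boundary of its linear region. Bartlett et al. (2021) and Montanari & Wu (2022) show that random networks of constant depth are *approximately* linear near an input. We need points that flip *no* neuron of the upper layers, at depths that may far exceed the width.

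Two of our tools are borrowed: conditioning a Gaussian matrix on adaptive products (Bayati & Montanari, 2011; Bolthausen, 2014), and tracking volumes through Gaussian matrix products (Newman, 1986).

## 3 Background

### 3.1 Linear Regions and Root Points

We consider networks of width $n$ and depth $L$:
$$a_0=x\in\mathbb R^n_{\ge0},\qquad z_l=W_la_{l-1}+b_l,\qquad a_l=z_l^+,\qquad f=v\cdot a_L .$$
Here $^+$ is the entrywise positive part. We write $w_j$ for row $j$ of the current layer and $\bar a_l$ for the mean entry of $a_l$. Unmarked norms are Euclidean or operator norms. As usual in DTD, we explain an output $f>0$. Throughout, $n\to\infty$ and $L\le n^p$ for an arbitrary fixed $p$.

**Definition 1 (Linear Region, Admissible Root).** View layers $l,\dots,L$ as a function of the input to layer $l$. The *linear region* $N_l$ consists of the inputs at which no pre-activation has the opposite sign to its value at $a_{l-1}$. A point $\tilde a\ge0$ is an *admissible root* for an active neuron $j$ of layer $l$ if $z_{l,j}(\tilde a)=0$ and all other neurons of these layers strictly keep their signs.

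The region $N_l$ is a polyhedron on which all pre-activations are affine. Hence $\nabla f$ is constant between $a_{l-1}$ and an admissible root, which is the property tested by Sixt & Landgraf. As in DTD, gradients at a root are taken from the active side.

### 3.2 The Deep Taylor Decomposition and the $z^+$-Rule

The $z^+$-rule defines relevances by
$$R_L=f\,\frac{v^+\odot a_L}{v^+\cdot a_L},\qquad R_{l-1}=P_lR_l,\qquad (P_l)_{ij}=\frac{a_{l-1,i}\,W^+_{l,ji}}{(W_l^+a_{l-1})_j}.$$
Thus $R_{l,j}=a_{l,j}c_{l,j}$, where
$$c_{L,j}=\frac{f\,v_j^+}{v^+\cdot a_L},\qquad c_{l,j}=\sum_i W^+_{l+1,ij}\frac{R_{l+1,i}}{(W^+_{l+1}a_l)_i}.\tag{1}$$

Regard $R_{l,j}$ and $c_{l,j}$ as functions of the input to layer $l$. At a root $\tilde a_j$, the relevance $R_{l,j}$ is zero and has gradient $c_{l,j}(\tilde a_j)w_j$. Its vector of first-order Taylor terms is therefore
$$T_j=c_{l,j}(\tilde a_j)\;w_j\odot(a_{l-1}-\tilde a_j).$$
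The *DTD equation* is $R_{l-1}=\sum_jT_j$, summed over the active neurons.

The *train-free* DTD assumes that $c_{l,j}$ is constant. With $\delta_j=a_{l-1}-\tilde a_j$, it propagates relevance by the matrix with columns
$$w_j\odot\delta_j\,/\,(w_j\cdot\delta_j).\tag{2}$$
The *$z^+$-root* $\tilde a_j^{+}$ is the root with $\delta_j$ parallel to $a_{l-1}\odot\mathbb 1_{w_j>0}$. For this root, (2) is column $j$ of $P_l$.

### 3.3 Trained Networks

**Definition 2 (Training Run).** The initial matrices $W_l^0$ have independent $\mathcal N(0,2/n)$ entries. A *run with budget $k$* may use any data and randomness independent of them. It accesses each $W_l^0$ through at most $k$ adaptively chosen products $W_l^0u$ or $W_l^{0\top}u$. It outputs the biases, the readout $v$, and updates $\Delta_l$ of rank at most $k$. We set $W_l=W_l^0+\Delta_l$. The network is *untrained* if $k=0$.

Stochastic gradient descent with $k$ per-sample gradients is such a run, for any loss and learning rates. The explained input $x$ is fixed.

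**Definition 3 (Regular Network).** The network is *$\Lambda$-regular* at $x$ if no pre-activation is zero and the following hold in every layer.

- **(R1)** We have $k\le\Lambda$ and $\|\Delta_l\|_F\le\Lambda$. The entries of $\Delta_l$ are at most $\Lambda/\sqrt n$ in absolute value.
- **(R2)** We have $0<\|a_l\|_\infty\le\Lambda\bar a_l$ and $\bar a_l/\bar a_{l-1}\in[1/\Lambda,\Lambda]$. The denominators satisfy $(W_l^+a_{l-1})_j\ge\sqrt n\,\bar a_{l-1}/\Lambda$ and $v^+\cdot a_L\ge n\|v\|_\infty\bar a_L/\Lambda$.
- **(R3)** For $l\ge1$ and $\tau\in[n^{-1/2},n^{-1/4}]$, at most $\Lambda n\sqrt\tau$ neurons have $|z_{l,j}|\le\tau\bar a_l$. If $l<L$, there is also a subspace $S$ of codimension at most $\Lambda n\sqrt\tau$ such that $a_l+y\in N_{l+1}$ for all $y\in S$ with $\|y\|\le\tau\bar a_l$.

**Remark 1.** Condition (R3) does not assume that roots exist. We use it with $\tau$ close to $n^{-1/2}$, where its ball is about $\sqrt n$ times smaller than the displacement caused by a typical root.

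## 4 Analysis of the Deep Taylor Decomposition in Wide Networks

All proofs are in Appendix A. The main idea is to hold fixed the few neurons that are close to their hinges and the few directions that survive many layers. The remaining perturbation is spread too evenly to flip any neuron.

### 4.1 The Distance to the Linear Region Stops Growing With Depth

**Theorem 1 (C1).** *Consider an untrained bias-free network with a fixed input $a\ne0$ and linear region $N$. Fix $\gamma>0$ and $h\perp a$ with $s=\|h\|/\|a\|\in[n^{-2/3},n^{-\gamma}]$. With probability $1-o(1)$,*
$$\frac{\operatorname{dist}(a+h,N)}{\|h\|}=\min\{\sqrt{sL},\;s^{1/4}\}$$
*up to a factor $(\log n)^{O(1)}$ in either direction.*

DTD's roots have $s\approx n^{-1/2}$ and violate about $\sqrt n$ sign conditions per layer. Only $n$ coordinates can be adjusted, so counting constraints suggests that a repair fails at depth $\sqrt n$. Theorem 1 shows instead that its cost saturates at depth $n^{1/4}$.

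### 4.2 LRP Is a Taylor Decomposition With Admissible Roots

**Theorem 2 (C2).** *There are absolute constants $c,C>0$ with the following property. Let $\log n\le\Lambda\le n^c$ and $\varepsilon=\Lambda^Cn^{-1/8}$. Outside an event of probability $o(1)$, a $\Lambda$-regular network has points $\tilde a_j$ for the active neurons of all layers such that:*

*(a) Each $\tilde a_j$ is an admissible root, and $\|a_{l-1}-\tilde a_j\|\le\Lambda^Cn^{-1/2}\|a_{l-1}\|$.*

*(b) Each Taylor remainder satisfies $|R_{l,j}-\mathbf 1\cdot T_j|\le\Lambda^Cn^{-3/2}f$.*

*(c) In every layer, $\|R_{l-1}-\sum_jT_j\|_1\le\varepsilon f$.*

*(d) The train-free DTD with these roots returns a map $\tilde R_0$ with*
$$\|\tilde R_0-R_0\|_1\le\varepsilon f\qquad\text{and}\qquad\Big\|\tilde R_0-f\frac{x}{\|x\|_1}\Big\|_1\le\varepsilon f .$$

*(e) If the network has no biases, then $\|\tilde a_j-\tilde a_j^+\|\le\varepsilon\,\|a_{l-1}-\tilde a_j^+\|$.*

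*In a trained network, up to $n/\Lambda^4$ neurons per layer may be excepted. They keep their $z^+$ terms in (c) and (d). In an untrained network, there are no exceptions.*

The root of the output neuron needs no repair, because no layer lies above it.

Part (a) removes the objection about linear regions. The remainder in (b) equals $a_{l,j}|c_{l,j}(a_{l-1})-c_{l,j}(\tilde a_j)|$, so (b) proves the constancy assumption where DTD uses it. A layer's remainders sum to at most $\Lambda^Cf/\sqrt n$.

By (d), the repaired explanation still depends on the parameters essentially only through the factor $f$.

**Remark 2.** The relevance functions in Theorem 2 are those of LRP. They are not affine on the linear region, which is why (b) is needed. We do not analyze the nested algorithm that recomputes roots at other roots.

### 4.3 Which Networks Are Regular?

**Proposition 1 (C3).** *Let $x\in[0,1]^n$ have mean bounded away from zero, and let the initial readout be $\mathcal N(0,I)$. With probability $1-o(1)$:*

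*(i) An untrained bias-free network of depth $L\le n^p$ is $(\log n)^{O(1)}$-regular.*

*(ii) Let $L$ be bounded, let the initial biases be fixed and bounded, and let $\log n\le\Lambda\le n^{c}$. Suppose a run has budget at most $\Lambda$, satisfies $\|\Delta_l\|_F\le\Lambda/\sqrt n$, and moves $v$ and each $b_l$ by at most $\Lambda$ in norm. Then the resulting network is $O(\Lambda^2)$-regular, provided no pre-activation at $x$ is exactly zero.*

Case (ii) is the scale of lazy training (Lee et al., 2019). Condition (R1) allows updates that are $\sqrt n$ times larger, which is the scale of feature learning in hidden layers (Yang & Hu, 2021). In that regime, regularity remains an assumption.

### 4.4 The Roots Cannot Be Moved Less

**Proposition 2 (C4).** *In the setting of Proposition 1(i), fix a neuron $j$ in a layer $l\le L-n^{1/4}$. With probability $1-o(1)$, if $z_{l,j}\ge\bar a_l$, then*
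$$\operatorname{dist}(\tilde a_j^+,N_l)\ge n^{-1/8}(\log n)^{-O(1)}\,\|a_{l-1}-\tilde a^+_j\|.$$

The condition holds for a constant fraction of the neurons. The original roots are thus outside the linear region, as Sixt & Landgraf observed, and the exponent in Theorem 2(e) is optimal.

### 4.5 Why Does a Valid Decomposition Ignore the Class?

Our repaired matrices need not be positive, so the argument of Sixt et al. (2020) does not cover them. The next result shows that nearness of the roots alone forces a collapse.

**Proposition 3 (C5).** *Take any network of width $n$ with $n\|w_j\|_\infty^2\le\mu\|w_j\|^2$ for all neurons. Suppose each root is at most $\rho$ times as far from the layer's input as the nearest point of its hinge. Let $Q_l$ be the matrices (2), with zero columns for inactive neurons. Then the $m$-th singular value satisfies*
$$\sigma_m(Q_1\cdots Q_L)\le(\mu\rho^2/m)^{L/2}.$$

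If the roots do not depend on the class, the maps of all classes therefore lie within $2^{-L}\|R_L\|$ of one subspace of dimension at most $4\mu\rho^2$. Gaussian weights have $\mu=O(\log n)$. Nearby roots keep the Taylor remainder small, and they also remove almost all class directions.

## 5 Conclusion

In wide networks, LRP with the $z^+$-rule is a Taylor decomposition up to vanishing error. Admissible roots exist, the constancy assumption holds at these roots, and in random networks depth does not undo either fact. The map nevertheless converges to the input itself. This strengthens the caution urged by Sixt & Landgraf: even a correct application of the Taylor Theorem in every layer does not make an explanation depend on the model.

Our results are asymptotic and concern dense layers of equal width. Convolutional layers, and regularity under feature learning, remain open.

### Broader Impact Statement

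Theorem 2 is not evidence that LRP maps are trustworthy. It shows that a derivation can be sound while its result is uninformative, so dependence on the model has to be tested separately.

## A Proofs

The notation $\tilde O$ hides a fixed power of $\log n$ in A.1 and A.2, and a fixed power of $\Lambda$ in A.4. We use Gaussian, chi-square, binomial and Hoeffding tail bounds, and the following facts (Vershynin, 2018).

- A uniform unit vector in a $d$-dimensional subspace has inner product at most $\log n/\sqrt d$ in absolute value with a fixed unit vector.
- For $r\le d$, the singular values of a standard Gaussian $r\times d$ matrix lie within $\sqrt r+\log n$ of $\sqrt d$.
- An $n\times n$ matrix with independent centered subgaussian entries of scale $n^{-1/2}$ has norm $O(1)$.

Each application fails with probability $n^{-\omega(1)}$, so we take polynomial union bounds without comment.

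### A.1 The Linear Region Contains a Ball of Small Codimension

By homogeneity, we may normalize an untrained bias-free network as follows. Let the $W_t$ be standard Gaussian, and set
$$\hat a_0=a/\|a\|,\qquad\zeta_t=W_t\hat a_{t-1},\qquad\nu_t=\|\zeta_t^+\|,\qquad\hat a_t=\zeta_t^+/\nu_t .$$
The $\zeta_t$ are independent standard Gaussian vectors. Given all of them, the restrictions of $W_t$ to $\hat a_{t-1}^\perp$ are independent standard Gaussian maps.

Let $D_t$ project onto the $m_t$ active coordinates. Both $m_t$ and $\nu_t^2$ equal $\frac n2(1+\tilde O(n^{-1/2}))$. The *linearized network* has layers $D_tW_t/\nu_t$. A point belongs to $N$ exactly when none of its linearized pre-activations has the wrong sign.

**Lemma 1.** *Let $\tau\in[n^{-2/3},n^{-\gamma}]$. For any fixed $q$, with probability $1-O(n^{-q})$ there is a subspace $S\subset a^\perp$ of codimension $\tilde O(n\min\{\tau L,\sqrt\tau\})$ such that $a+y\in N$ for all $y\in S$ with $\|y\|\le\tau\|a\|/\sqrt n$.*

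*Proof.* Take $\|a\|=1$. For $y\perp a$, write the linearized activation of $a+y$ as $\alpha_t\hat a_t+\Phi_ty$, with $\Phi_ty\perp\hat a_t$. Its pre-activation is
$$\alpha_{t-1}\zeta_t+W_t\Phi_{t-1}y,\qquad\text{and}\qquad|\alpha_t-\alpha_{t-1}|=O(\|\Phi_{t-1}y\|).$$
Given the $\zeta$'s, the map $\Phi_t$ is $\Phi_{t-1}$ followed by a standard Gaussian map into dimension $m_t-1$, divided by $\nu_t$. Put $T=\min\{L,\lceil\tau^{-1/2}\rceil\}$.

*Layers $t\le T$.* Each layer changes the length of a fixed vector by a factor $1+\tilde O(n^{-1/2})$, and $T\le n^{1/3}+1$. Hence $\|\Phi_t\|_F\le2\sqrt n$, and each row of $W_t\Phi_{t-1}$ has norm at most $\sqrt n\log n$. For $\|y\|\le\tau/\sqrt n$, this gives
$$\|W_t\Phi_{t-1}y\|_\infty\le\tau\log n,\qquad\alpha_t=1+O(T\tau)=1+o(1).$$
We impose $(W_t\Phi_{t-1}y)_i=0$ whenever $|\zeta_{t,i}|\le4\tau\log n$. These are $\tilde O(Tn\tau)$ linear conditions, and they preserve all signs up to layer $T$.

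*Layers $t>T$.* If such layers exist, let $r=\lceil n\log^2n/T\rceil=\tilde O(n\sqrt\tau)$. By Cauchy–Binet, $\sigma_r(\Phi_T)^{2r}$ is at most the sum of the squared volumes of the images of all $r$-subsets of an orthonormal basis. A standard Gaussian map into dimension $m-1$ multiplies a squared $r$-volume by $(m-1)\cdots(m-r)\le m^re^{-r^2/2n}$ in expectation. Since $\prod_{t\le T}m_t/\nu_t^2\le2$,
$$\mathbb E[\sigma_r(\Phi_T)^{2r}\mid\zeta]\le(2n)^re^{-Tr^2/2n}.$$
By Markov's inequality, $\sigma_r(\Phi_T)^2\le2n^2e^{-Tr/2n}=n^{-\omega(1)}$. We also require $y$ to be orthogonal to the top $r$ right singular vectors of $\Phi_T$. Then $\|\Phi_Ty\|=n^{-\omega(1)}$.

Given $m_t\ge2$, each later layer stretches a fixed vector by a ratio $\chi_{m_t-1}/\chi_{m_t}$ of independent chi variables, which has mean one. Apply Markov's inequality to a basis. With probability $1-O(n^{-q})$, all maps from layer $T$ to later layers have norm $n^{O(1)}$, and all $|\zeta_{t,i}|$ are at least $n^{-O(1)}$. No later sign changes. ∎

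### A.2 Proof of Theorem 1 and Proposition 2

**Upper bound.** Write $W_1=W_1'O$, where $O$ is a uniform orthogonal map fixing $a$ and is independent of the primed network. Apply Lemma 1 to the primed network with $\tau=s\log n$. If $\xi$ is the gradient of one of its pre-activations $z$, the ball property gives
$$\|P_S\xi\|\,\|h\|\log n/\sqrt n\le|z|,$$
where $P_S$ is the orthogonal projection.

Set $h'=O^\top P_SOh$. It changes this linearized pre-activation by $P_S\xi\cdot Oh$. Since $Oh$ has a uniform direction in $a^\perp$, the change is at most $|z|$. Hence $a+h'\in N$. For the same reason, $\|h-h'\|=\tilde O(\sqrt{\operatorname{codim}S/n})\,\|h\|$.

**Lower bound.** Let $\|a\|=1$ and $T=\min\{L,\lfloor s^{-1/2}\rfloor\}$. Write the linearized activation of $p_0=a+h$ as $p_t=\alpha_t\hat a_t+s_t\hat h_t$, with a unit vector $\hat h_t\perp\hat a_t$. The vectors $\zeta_t$ and $g_t=W_t\hat h_{t-1}$ are independent standard Gaussians. For $t\le T$, we have $\alpha_t=1+o(1)$ and $s_t=s(1+o(1))$.

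Let $y_t=\alpha_{t-1}\zeta_t+s_{t-1}g_t$. Define $\lambda_t$ to equal $-y_t$ on the coordinates where $y_t$ and $\zeta_t$ have opposite signs, and zero elsewhere. There are $\tilde O(ns)$ such coordinates, and on them both $y_t$ and $\zeta_t$ are $\tilde O(s)$. On $\Omega(ns)$ of them, $|y_{t,i}|\ge s/2$. Therefore
$$\Omega(ns^3)\le\|\lambda_t\|^2\le\tilde O(ns^3),\qquad|\lambda_t\cdot\zeta_t|=\tilde O(ns^3).$$

Define backwards
$$u_T=0,\qquad\omega_t=\lambda_t+D_tu_t/\nu_t,\qquad u_{t-1}=W_t^\top\omega_t .$$
Then $u_0\cdot p$ is the sum over $t$ of the inner products of $\lambda_t$ with the linearized pre-activations of $p$. It is nonnegative on $N$ and equals $-\sum_t\|\lambda_t\|^2$ at $p_0$. Thus
$$\operatorname{dist}(p_0,N)\ge\Omega(Tns^3)/\|u_0\|.\tag{3}$$

Likewise, $u_t\cdot\hat a_t=\sum_{i>t}\lambda_i\cdot\zeta_i$ and $u_t\cdot p_t=-\sum_{i>t}\|\lambda_i\|^2$. So the component of $u_t$ in $\operatorname{span}(\hat a_t,\hat h_t)$ is determined by the $\zeta$'s and $g$'s, and has norm $\tilde O(Tns^2)$.

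Given these vectors and $\omega_{t+1}$, the rest of $u_t$ is $\|\omega_{t+1}\|\eta_t$, with $\eta_t$ standard Gaussian in the orthogonal complement. Hence
$$\omega_t=\kappa_t+\|\omega_{t+1}\|D_t\eta_t/\nu_t,\qquad\|\kappa_t\|^2=\tilde O(ns^3+T^2ns^4)=\tilde O(ns^3),$$
where $\kappa_t$ is fixed under the conditioning. It follows that
$$\|\omega_t\|^2\le(1+\tilde O(n^{-1/2}))\|\omega_{t+1}\|^2+\tilde O(ns^3).$$
So $\|\omega_1\|^2=\tilde O(Tns^3)$, and $\|u_0\|\le3\sqrt n\,\|\omega_1\|$. By (3), the distance is at least $s\sqrt{Ts}$ up to logarithmic factors. ∎

**Proof of Proposition 2.** Let $\delta=a_{l-1}-\tilde a_j^+$ and $h=-D_lW_l\delta$, in the original scaling. By (R2), verified in A.3, both $\|\delta\|$ and $\|h\|$ are $\tilde O(\bar a_l)$. The component of $h$ along $a_l$ is therefore $\kappa a_l$ with $|\kappa|=\tilde O(n^{-1/2})$.

The orthogonal component has $j$-th entry $-(1+\kappa)z_{l,j}$. Its norm relative to $\|a_l\|$ is thus $n^{-1/2}$ up to logarithmic factors. The upper layers are independent of $(a_l,h)$, and $N_{l+1}$ is a cone. Theorem 1 gives
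$$\operatorname{dist}(a_l+h,N_{l+1})\ge\bar a_l\,n^{-1/8}(\log n)^{-O(1)} .$$
Finally, $D_lW_l$ has norm at most $3$, maps $N_l$ into $N_{l+1}$, and maps $\tilde a_j^+$ to $a_l+h$. ∎

### A.3 Proof of Proposition 1

At initialization, the pre-activations of a layer are independent Gaussians given the previous layer. By induction, their standard deviation is comparable to $\bar a_{l-1}$ and to $\bar a_l$, and their means are at most of that order. Tail bounds give (R2) with parameter $O(\log n)$. They also show that $O(nt)$ neurons have $|z_{l,j}|\le t\bar a_l$, for all $t\ge n^{-1/2}$.

For (i), apply Lemma 1 to the layers above each $l$ and to dyadic values of $\tau$. This gives (R3).

For (ii), all $\bar a_l$ are of order one and all $\|W_l\|$ are bounded. Training moves each $z_l$ by $O(\Lambda)$ in norm, each $(W_l^+a_{l-1})_j$ by $O(\Lambda)$, and $v^+\cdot a_L$ by $O(\Lambda\sqrt n)$. This preserves (R2).

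After training, at most $O(nt+\Lambda^2/t^2)$ neurons have $|z_{l,j}|\le t$. For $t=n^{-1/3}+C'\tau$, this count is $O(\Lambda^2n\sqrt\tau)$. Let $S$ be orthogonal to the gradients of those neurons that lie above layer $l$. All gradients have bounded norm, so for a large constant $C'$ no other neuron changes sign on the ball. This gives (R3). ∎

### A.4 Proof of Theorem 2

Fix a layer $l$ with active set $A$, and a neuron $j\in A$. Write $W=W_l$, $z=z_l$, $a=a_{l-1}$ and $\bar a=\bar a_{l-1}$. By (R1), $\|W\|=\tilde O(1)$ and $\|w_j\|_\infty=\tilde O(n^{-1/2})$. By (R2), the means of neighboring layers agree up to factors hidden in $\tilde O$, and at least $n/(2\Lambda)$ activations of each layer exceed half its mean.

Put $\tau=\Lambda^{C_0}n^{-1/2}$. The exponents of $\Lambda$ in bounds marked (†) do not depend on $C_0$, provided $c$ is small enough. We choose $C_0$ larger than these exponents, and then choose $c$.

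**Step 1: Conditioning on the training run.** Condition on the run's data and randomness and on all its matrix products, including a final forward pass on $x$. This fixes the activations, the updates, the biases and $v$.

Let $\Pi$ and $\Pi'$ project onto the spans of the vectors multiplied by $W^{0\top}$ and by $W^0$, respectively. Each product is a linear observation chosen from the earlier ones. So the initial matrices remain conditionally independent, and
$$W^0=\Pi W^0+\Pi^\perp W^0\Pi'+\Pi^\perp G\,\Pi'^\perp .$$
The first two terms are fixed, and $G$ has independent $\mathcal N(0,2/n)$ entries. The difference $W^0-G$ has rank $O(\Lambda)$ and norm $O(1)$. Hence $\|W-G\|_F=O(\Lambda)$.

Let $K_l$ be the sum of the range of $\Pi'$ and the row spaces of $\Pi W^0$ and $\Delta_l$. It is fixed, contains $a$, and has dimension $O(\Lambda)$. Set $K_{L+1}=\operatorname{span}(v)$. By construction,
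$$h\perp K_l\ \text{ and }\ \Pi Gh=0\quad\Longrightarrow\quad Wh=Gh.\tag{4}$$

**Step 2: The exceptional neurons.** Let $B=\{i\ne j:|z_i|\le\tau\bar a_l\}$. Define two subspaces of $\ker\Pi$:

- $F$ consists of the vectors supported on $A\setminus B$ and orthogonal to $K_{l+1}$.
- $F_0$ consists of the vectors supported outside $A\cup B$.

Let $g_j$ be row $j$ of $G$, and let $e_j$ be the $j$-th basis vector. Call $j$ *good* if
$$\|e_j-P_Fe_j\|^2\le\Lambda^6/n\qquad\text{and}\qquad\|w_j-g_j\|^2\le\Lambda^7/n.$$
For all $j$ with $z_j>\tau\bar a_l$, the space $F$ is the same, and the first quantities sum to $O(\Lambda)$. The second quantities sum to $O(\Lambda^2)$. With (R3), at most $n/\Lambda^4$ active neurons fail to be good.

In an untrained network, $\Pi=0$ and $K_{l+1}$ is spanned by $a_l$ or by $v$. By (R2), the first quantity is then at most $4\Lambda^4/n$. Moreover, $\|w_j-g_j\|=|(w_j-g_j)\cdot a|/\|a\|\le\log n/\sqrt n$. So every active neuron is good. From now on, we state conclusions for good $j$.

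**Step 3: Protecting the upper layers.** For $l=L$, put $V=F$.

For $l<L$, the conditional law of $W_{l+1}$ is invariant under right multiplication by orthogonal maps of $F$, because $F\perp K_{l+1}$. Write $W_{l+1}=W'_{l+1}O$, where $O$ is a uniform such map, independent of the primed network. The primed network has the same forward pass, and it satisfies (R3) at layer $l$ exactly when the original does.

Choose a subspace $S$ from (R3) as a function of the primed upper layers. Let $V'$ be the part of $S\cap F$ orthogonal to the primed gradient of $f$, and put $V=O^\top V'$. Given its dimension, $V$ is a uniform subspace of $F$, independent of $G$. Its codimension in $F$ is $\tilde O(n^{3/4})$, and its dimension is at least $n/(4\Lambda)$.

Suppose $y\in V$ is a function of $V$ and $G$. Given these and the primed network, $Oy$ has a uniform direction in $V'$. As in A.2, every upper pre-activation $z'$ with gradient $\xi$ then satisfies
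$$|\xi\cdot y|\le\tilde O(n^{-1/2})\,\frac{\|y\|}{\tau\bar a_l}\,|z'|\quad(\dagger),\qquad\text{and}\qquad\nabla f\cdot y=0.\tag{5}$$

Next, let $q=P_Ve_j/\|P_Ve_j\|^2$, so that $q\in V$ and $q_j=1$. With $p=P_Fe_j$, we have $P_Ve_j=(1-\beta)p+p'$. Here $\beta=\tilde O(n^{-1/4})$, $\|p'\|\le\sqrt\beta$, and $p'$ has a uniform direction in $F\cap p^\perp$. As $j$ is good,
$$\|q-e_j\|=\tilde O(n^{-1/8}),\qquad\max_{i\ne j}|q_i|=\tilde O(n^{-1/2})\quad(\dagger).\tag{6}$$

**Step 4: The search direction.** Let $H$ consist of the vectors orthogonal to $K_l$ and supported on $\{i:a_i>\tau\bar a\}$. Then $\dim H\ge n/(3\Lambda)$. Put $u=P_H(a\odot\operatorname{sign}g_j)$.

The signs are independent, so Hoeffding's inequality gives $\|u\|_\infty=\tilde O(\bar a)$ (†). The projection removes entries of size at most $\tau\bar a$ and $O(\Lambda)$ further directions. Hence $\|u-a\odot\operatorname{sign}g_j\|=\tilde O(\bar a)$.

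The signs of $w_{ji}$ and $g_{ji}$ differ only if $|g_{ji}|\le n^{-5/6}$ or $|w_{ji}-g_{ji}|\ge n^{-5/6}$. This happens for $\tilde O(n^{2/3})$ indices. Therefore
$$\|u-a\odot\operatorname{sign}w_j\|=\tilde O(n^{1/3}\bar a).$$

We now correct $u$ so that its image lies in $V\oplus F_0$. Condition on $V$ and $g_j$. Let $V_0=(V\oplus F_0)\cap e_j^\perp$, and let $U$ be the orthogonal complement of $V_0$ within $e_j^\perp$. Then $\dim U=\tilde O(n^{3/4})$ and $q\perp V_0$.

Let $y=Gu$. Then $|y_j|=\tilde O(\sqrt n\,\bar a)$, and the other entries of $y$ are independent centered Gaussians of variance $\tilde O(\bar a^2)$. By (6),
$$\|P_U(y-y_jq)\|=\tilde O(n^{3/8}\bar a).$$

Put $H'=H\cap\{u,g_j\}^\perp$. On $H'$, the matrix $G$ is a Gaussian map into $e_j^\perp$, independent of $y$. The least singular value of $P_UG|_{H'}$ is $\Omega(\Lambda^{-1/2})$. Let $e\in H'$ be the minimum-norm solution of
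$$P_UGe=-P_U(y-y_jq),$$
and set $h=u+e$. Then $\|e\|=\tilde O(n^{3/8}\bar a)\le\|a\|$, and the direction of $e$ is uniform in $H'$. Furthermore,
$$Gh=y_jq+P_{V_0}y+P_{V_0}Ge\in V\oplus F_0 .$$
The second term is centered Gaussian, and so is the third given $e$. Both have coordinate variances $\tilde O(\bar a^2)$. By (4), $Wh=Gh$. With (6), we conclude that
$$\|h-a\odot\operatorname{sign}w_j\|=\tilde O(n^{3/8}\bar a),\tag{7}$$
$$\|h\|_\infty=\tilde O(\bar a),\qquad\max_{i\ne j}|(Wh)_i|=\tilde O(\bar a)\quad(\dagger).\tag{8}$$

**Step 5: The root is admissible.** Let $\theta=1$ if the network has no biases, and $\theta=0$ otherwise. Set
$$d=\theta a+a\odot\operatorname{sign}w_j,\qquad\tilde d=\theta a+h,\qquad t=\frac{z_j}{w_j\cdot\tilde d},\qquad\tilde a_j=a-t\tilde d.$$
By (R2), $w_j\cdot d\ge\sqrt n\,\bar a/\Lambda$. So (7) gives
$$\Big\|\frac{\tilde d}{w_j\cdot\tilde d}-\frac{d}{w_j\cdot d}\Big\|=\tilde O(n^{-1/8}),\qquad0<t=\tilde O(n^{-1/2})\quad(\dagger\text{ for }t).\tag{9}$$

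The pre-activations of layer $l$ at $\tilde a_j$ are $(1-\theta t)z-tWh$. Entry $j$ is zero. The vector $Wh$ vanishes on $B$. For all other $i\ne j$, (8) and the choice of $C_0$ give $t|(Wh)_i|\le|z_i|/4$. In the same way, $t|h_i|\le a_i/4$, so $\tilde a_j\ge0$.

The activation of layer $l$ is thus $(1-\theta t)a_l-y'$, where $y'$ is the restriction of $tWh$ to $A$. We have $y'\in V$ and $\|y'\|=\tilde O(\bar a)$ (†). By (5), each linearized upper pre-activation $z'$ becomes $(1-\theta t)z'$ plus a term of size at most $|z'|/4$.

Hence every pre-activation other than $z_j$ is multiplied by a factor in $[\frac12,\frac32]$, and $f(\tilde a_j)=(1-\theta t)f$. This proves (a).

For $\theta=1$, the vector $d$ is twice the $z^+$ direction. Since $\|d\|/(w_j\cdot d)\ge1/\|w_j\|$, estimate (9) proves (e).

**Step 6: The propagation matrices.** Let $\psi$ be the positive part or the absolute value. Since $\psi$ is 1-Lipschitz, $\psi(W)=\mu_\psi\mathbf 1\mathbf 1^\top+E$, where $\mu_\psi$ is the mean of an entry of $\psi(W^0)$ and $\|E\|=O(1+\|\Delta_l\|_F)$.

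Put $M=\psi(W)a$ and $\pi_{l-1}=a/\|a\|_1$. With entrywise division,
$$\operatorname{diag}(a)\,\psi(W)^\top\operatorname{diag}(1/M)=\pi_{l-1}(\mathbf 1-Ea/M)^\top+\operatorname{diag}(a)\,E^\top\operatorname{diag}(1/M).$$
By (R2), this matrix is within $\tilde O(n^{-1/2})$ of $\pi_{l-1}\mathbf 1^\top$ in operator norm. This applies both to $P_l$ and to the matrix (2) built from the directions $d$.

Let $\tilde P_l$ be the matrix (2) for our roots, with the columns of $P_l$ for the remaining neurons. By (9), replacing $d$ with $\tilde d$ changes a column by $\tilde O(n^{-5/8})$ in norm. Therefore
$$\|P_l-\pi_{l-1}\mathbf 1^\top\|=\tilde O(n^{-1/2}),\qquad\|\tilde P_l-\pi_{l-1}\mathbf 1^\top\|=\tilde O(n^{-1/8}).\tag{10}$$

All columns sum to one, so all relevance vectors sum to $f$. By (R2), $\|R_L\|$ and $f\|\pi_l\|$ are $\tilde O(f/\sqrt n)$. By (10), $\|R_{l-1}\|\le f\|\pi_{l-1}\|+\frac12\|R_l\|$, and the same holds for $\tilde R$. All relevance vectors thus have norm $\tilde O(f/\sqrt n)$, uniformly in the depth. Applying (10) once more gives, for $l<L$,
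$$\|R_l-f\pi_l\|=\tilde O(f/n),\qquad\|\tilde R_l-f\pi_l\|=\tilde O(fn^{-5/8}).\tag{11}$$
Since $\|\cdot\|_1\le\sqrt n\,\|\cdot\|$, this proves (d).

**Step 7: The remainders.** Passing from $a$ to $\tilde a_j$ changes $a_l$, and $a_{l+1}$ if present, by $\tilde O(\bar a)$ in norm. So it changes $f$ and the denominators in (1) by relative amounts $\tilde O(n^{-1/2})$.

For $l<L$, it also changes $R_{l+1}$ by $\tilde O(f/n)$ in norm. If $l+1=L$, this follows from the formula for $R_L$. Otherwise, Step 5 shows that the upper layers satisfy (R2) at $\tilde a_j$ with parameter $3\Lambda$. Hence (11) holds for $R_{l+1}$ at both points, and $\pi_{l+1}$ changes by $\tilde O(1/n)$.

The columns of $W_{l+1}^+$ have norm $\tilde O(1)$. By (1) and Cauchy–Schwarz, or directly when $l=L$,
$$|c_{l,j}(\tilde a_j)-c_{l,j}(a)|=\tilde O(n^{-3/2}f/\bar a).$$
Since $\mathbf 1\cdot T_j=z_jc_{l,j}(\tilde a_j)$, this proves (b).

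Finally, $\sum_jT_j=\tilde P_l\,r$ with $r_j=\mathbf 1\cdot T_j$, and $\|r-R_l\|=\tilde O(f/n)$ by (b). Using (10),
$$\Big\|\sum_jT_j-R_{l-1}\Big\|_1\le\sqrt n\,\big(\|\tilde P_l\|\,\|r-R_l\|+\|\tilde P_l-P_l\|\,\|R_l\|\big)=\tilde O(n^{-1/8})\,f,$$
which is (c). ∎

### A.5 Proof of Proposition 3

The nearest point of the hinge is at distance $w_j\cdot\delta_j/\|w_j\|$. So column $j$ of $Q_l$ has norm at most
$$\|w_j\|_\infty\|\delta_j\|/(w_j\cdot\delta_j)\le\rho\sqrt{\mu/n},$$
and $\|Q_l\|_F^2\le\mu\rho^2$. The product of the top $m$ singular values is submultiplicative. Together with the inequality of arithmetic and geometric means, this gives
$$\sigma_m(Q_1\cdots Q_L)^m\le\prod_{l=1}^L\prod_{i=1}^m\sigma_i(Q_l)\le(\mu\rho^2/m)^{mL/2}.\qquad∎$$
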